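# The Cost of an Explicit Pre-Conditioner for the Gradient-Descent Method: A Threshold at Half the Dimension and an Adaptivity Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the construction of a pre-conditioner for distributed least squares. A server knows bounds $0<\gamma<\lambda$ on the eigenvalues of an $n\times n$ Hessian $H$, and learns about $H$ only through exact matrix-vector products. It must output an explicit positive definite matrix $K$ such that $KH$ has condition number below $\kappa=\lambda/\gamma$. The iterative pre-conditioning method of Chakrabarti, Gupta and Chopra spends $n$ products on $K$ in every iteration. We determine how far this cost can be reduced in the worst case.

To obtain any improvement with probability at least $2/3$, exactly $\lfloor n/2\rfloor$ products are necessary and sufficient. A deterministic server needs $n-1$. With $(1-s)n$ products, where $C_0(\log n)/n\le s\le 1/2$ for an absolute constant $C_0$, the best condition number that can be guaranteed with probability $2/3$ is $\Theta(1+\kappa s^2)$. If all products must be requested in one round, it is $\Theta(1+\kappa s^{3/2})$. The lower bounds allow randomization and unlimited computation at the server.

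## I. Introduction

A server is connected to $m$ agents, and agent $i$ holds data $(A^i,b^i)$ with $A^i\in\mathbb R^{n_i\times n}$. Together they minimize $\sum_i\frac12\|A^ix-b^i\|^2$. Let $n\ge2$. The server knows that the Hessian $H=\sum_i(A^i)^TA^i$ belongs to
$$\mathcal H=\{H=H^T:\ \gamma I\preceq H\preceq\lambda I\},\qquad \kappa=\lambda/\gamma>1 .$$
By broadcasting a vector $v$ and adding the replies $(A^i)^TA^iv$, it obtains $Hv$. We call this a *product*. One iteration of distributed gradient descent (DGD) costs one product.

### A. Convergence of Pre-Conditioned DGD

For symmetric positive definite $K$, let $\operatorname{cond}(KH)$ be the ratio of the extreme eigenvalues of $KH$. Let $g(t)$ be the gradient at $x(t)$. With the best step-size $\delta$, the iteration $x(t+1)=x(t)-\delta Kg(t)$ contracts the error in the norm $(x^THx)^{1/2}$ by the factor
$$\frac{\operatorname{cond}(KH)-1}{\operatorname{cond}(KH)+1}.$$
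It therefore improves on the guarantee of DGD exactly when $\operatorname{cond}(KH)<\kappa$. A non-symmetric $K$ contracts this norm no better than its symmetric part does.

### B. Pre-Conditioning from Products

Chakrabarti, Gupta and Chopra [1], [2] point out that classical pre-conditioners need direct access to the data. Their method, which we call IPG, uses products instead. It maintains a matrix $K(t)$ that tends to $K^*=(H+\beta I)^{-1}$, at a cost of $n$ products per iteration. As $n$ independent products already determine $H$, it is natural to ask what can be achieved with fewer, for example by sampling columns or by low-rank updates.

A *procedure* makes at most $q$ products and outputs a symmetric positive definite $K$. It may use randomness and arbitrary measurable computations in exact arithmetic. It is *one-round* if it chooses all its vectors before seeing any reply, and *adaptive* in general. The output is explicit, meaning that applying $K$ uses no further products. Our lower bounds also hold if the server sees the agents' replies separately, since one can take $A^i=H^{1/2}/\sqrt m$ and $b^i=0$.

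The known lower bounds in this model chiefly concern solving a linear system. In large dimension, accuracy $\epsilon$ takes $\Theta(\sqrt\kappa\log(1/\epsilon))$ products, even with randomization [3], [5], [6]. This number does not grow with $n$. The closest earlier work is by Braverman et al. [4], who show that reliably estimating the least eigenvalue of a square Wishart matrix takes nearly $n$ products. The condition number there is of order $n^2$. Our adaptive lower bound builds on their conditioning argument.

Cheap pre-conditioners are known under additional assumptions, such as spectral decay [7] or the existence of a good structured pre-conditioner [10]. We make no such assumption. Our algorithms borrow the completion of a partial factorization [9], randomized range finding [7], [8], and Gaussian trace estimation [11].

### C. Summary of Our Contributions

Write $r=n-q$ for the number of products saved, and $s=r/n$. All statements below concern the worst case over $\mathcal H$, with success probability at least $2/3$.

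1. Achieving $\operatorname{cond}(KH)<\kappa$ takes exactly $\lfloor n/2\rfloor$ products, or $n-1$ without randomization (Theorem 1).
2. For $C_0\log n\le r\le n/2$, the optimal condition number is $\Theta(1+\kappa s^2)$ for adaptive procedures (Theorem 2).
3. In the same range, it is $\Theta(1+\kappa s^{3/2})$ for one-round procedures (Theorem 3).

To our knowledge, the threshold and both trade-offs are new. They also determine, for large $n$, the order of the possible saving in approximating the limit $K^*$ of IPG (Corollary 1).

## II. Proposed Algorithms

We use the following notation.

- $c$ and $C$ are positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are also absolute.
- The columns of $V$ form an orthonormal basis for the span of the vectors sent so far. Those of $U$ form one for its orthogonal complement, the *unexplored space*.
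- For $G=H+\beta I$, the Schur complement on the unexplored space is
$$S=U^TGU-U^TGV(V^TGV)^{-1}V^TGU=(U^TG^{-1}U)^{-1}.\tag{1}$$

We have $G=GV(V^TGV)^{-1}V^TG+USU^T$, and the server knows the first term. Hence a product with $S$ costs one product with $H$. Given an estimate $\hat S\succ0$ of $S$, define its *completion* as
$$K=\left(GV(V^TGV)^{-1}V^TG+U\hat SU^T\right)^{-1}.\tag{2}$$

Both algorithms take $r$ and $\beta>0$ as inputs, with $\lambda$ scaled to $1$. They output $I$ if an operation is undefined or $\hat S$ is not positive definite.

> **Algorithm 1 (one round)**
>
> 1. Choose a uniformly random $r$-dimensional subspace to leave unexplored, and obtain $HV$.
> 2. Compute $\hat T=\operatorname{tr}\big[(V^TGV)^{-1}\big]$ and $\hat\tau=\operatorname{tr}(V^THV)/q$.
> 3. If $\hat T\ge1600r/\beta$, set $\hat S=(n/\hat T)I$. Otherwise, set $\hat S=(\hat\tau+\beta)I-U^TGV(V^TGV)^{-1}V^TGU$.
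> 4. Output the completion (2).

The adaptive algorithm first removes isolated small eigenvalues from the unexplored space. Let $\ell=10^6r$, let $S$ be the current Schur complement, and let $d$ be its dimension.

For $0<\mu\le2$, choose a polynomial $f_\mu$ of degree less than $\lceil\mu^{-1/2}\rceil$ with $|xf_\mu(x)-1|\le\frac12$ on $[\mu,2]$. The Chebyshev residual polynomial supplies one, since its error is at most $2e^{-\sqrt2}$. A *probe at level $\mu$* draws a standard Gaussian $d\times\ell$ matrix $\Omega$ and computes $Y=f_\mu(S)\Omega$. It then sends the columns of $UY$ as well, and returns $\theta=\operatorname{tr}(\Omega^TY)/\ell$. The matrices $V,U,S$ are updated when the probe ends.

> **Algorithm 2 (adaptive)**
>
> 1. If $\beta>1$, output $I$. Otherwise, set $j=0$.
> 2. Set $\mu=2^j\beta$, and output $I$ if $\mu>2$. Draw $N_j$ uniformly from $\{0,\ldots,100(j+1)^2-1\}$.
> 3. Run up to $N_j$ probes at level $\mu$. As soon as one returns $\theta\le\ell/(128\mu)$, increase $j$ by one and return to Step 2. If none does, go to Step 4.
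> 4. Choose a uniformly random $r$-dimensional subspace of the unexplored space. Let $V_1\in\mathbb R^{d\times(d-r)}$ be an orthonormal basis of its complement in that space. Obtain $SV_1$, and compute $\hat T=\operatorname{tr}\big[(V_1^TSV_1)^{-1}\big]$.
> 5. Output the completion (2), with $\hat S=(d/\hat T)I$ on the remaining $r$ dimensions.

The number of probes is random because a probe changes the matrix it examines. It can reveal that stopping would have been safe before the probe, but it does not certify that stopping is safe afterwards.

### A. Computational Complexity

We count products only. A vector in the span of earlier vectors is never sent, since its product is already known. Algorithm 1 makes $n-r$ products.

A probe takes at most $3\mu^{-1/2}$ rounds of $\ell$ products each. All the probes of Algorithm 2 therefore cost at most
$$\sum_{j\ge0}300(j+1)^2\,\ell\,(2^j\beta)^{-1/2}=C_1r/\sqrt\beta\tag{3}$$
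products, for an absolute constant $C_1$. If $\beta\ge4C_1^2s^2$, this is at most $n/2$. For $r\le n/2$, Algorithm 2 then uses at most $n-r$ products in $O(1/s)$ rounds. The constants are not optimized.

### B. Accuracy Analysis

**Assumption 1:** $C_0\log n\le r\le n/2$, where $C_0$ is a sufficiently large absolute constant.

The first lemma reduces pre-conditioning to estimating $S$. It also shows that one $K$ cannot serve two very different matrices.

**Lemma 1.** *(i) For the completion (2), the eigenvalues of $KG$ are those of $\hat S^{-1}S$, together with one eigenvalue $1$ for each column of $V$. (ii) For all positive definite $K,G,G'$,*
$$\operatorname{cond}(G^{-1}G')\le\operatorname{cond}(KG)\operatorname{cond}(KG').$$

The next lemma is a standard form of Dvoretzky's theorem for ellipsoids.

**Lemma 2.** *Let $M\succeq0$ be $d\times d$. With probability at least $1-4e^{-2r}$, every unit vector $x$ in a uniformly random $r$-dimensional subspace satisfies*
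$$\left|\,\|M^{1/2}x\|-\sqrt{\operatorname{tr}M/d}\,\right|\le8\sqrt{r\|M\|/d}.\tag{4}$$

Consequently, a random Schur complement is nearly scalar when many eigenvalues contribute to the trace of the inverse.

**Lemma 3.** *Let $G\succeq\mu I\succ0$ be $d\times d$, let $U$ have $r$ columns, and let $\hat T=\operatorname{tr}[(V^TGV)^{-1}]$. Then*
$$\operatorname{tr}G^{-1}-r/\mu\le\hat T\le\operatorname{tr}G^{-1}.$$
*If $\operatorname{tr}G^{-1}\ge1600r/\mu$ and (4) holds for $M=G^{-1}$ on the range of $U$, then $\frac12S\preceq(d/\hat T)I\preceq\frac32S$.*

When that trace is small, a probe raises the least eigenvalue.

**Lemma 4.** *Suppose $\mu I\preceq S\preceq2I$ before a probe at level $\mu$, and let $S_+$ be the Schur complement after it. With probability at least $1-3e^{-\ell/50}$,*
$$\theta\le3\operatorname{tr}S^{-1}\qquad\text{and}\qquad\|S_+^{-1}\|\le64\theta/\ell .$$

These lemmas show that both algorithms approximate $K^*$.

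**Proposition 1.** *Let Assumption 1 hold and let $0\preceq H\preceq I$. Run Algorithm 1 with $\beta\ge10^5s^{3/2}$, or Algorithm 2 with $\beta\ge4C_1^2s^2$. With probability at least $0.9$,*
$$\operatorname{cond}\big(K(H+\beta I)\big)\le3 .$$
*If $H\succeq\gamma I$, this implies $\operatorname{cond}(KH)\le3(1+\beta/\gamma)$.*

### C. Comparison with Arbitrary Procedures

We now state the main results. The first does not need Assumption 1.

> **Theorem 1.** *Let $n\ge2$, $\kappa>1$ and $h=\lfloor n/2\rfloor$.*
>
> *(a) For every adaptive procedure with $q<h$, there is an $H\in\mathcal H$ of condition number exactly $\kappa$ such that*
> $$\Pr[\operatorname{cond}(KH)<\kappa]\le\binom{2(h-q)}{h-q}^{-1}\le\frac12 .$$
>
> *(b) There is a one-round procedure with $q=h$ that achieves $\operatorname{cond}(KH)<\kappa$ almost surely for each $H\in\mathcal H$. If instead $(\frac12+\eta)n\le q<n$ with $\eta>0$, the same construction achieves $\operatorname{cond}(KH)\le\kappa-\eta^2(\kappa-1)/32$ with probability at least $1-2e^{-\eta^2n/50}$.*
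>
> *(c) A deterministic procedure can achieve $\operatorname{cond}(KH)<\kappa$ on all of $\mathcal H$ if and only if $q\ge n-1$.*

Thus a variant of IPG with $w$ products per iteration needs at least $\lfloor n/2\rfloor/w$ iterations before it can guarantee a better condition number.

Say that a procedure *guarantees* $L$ if $\Pr[\operatorname{cond}(KH)\le L]\ge2/3$ for each $H\in\mathcal H$. Let $L_{\rm ad}(q)$ and $L_{\rm one}(q)$ be the infima of such $L$ over adaptive and one-round procedures with $q$ products.

> **Theorem 2.** *Under Assumption 1, for every $\kappa>1$,*
> $$L_{\rm ad}(q)=\Theta(1+\kappa s^2).$$

> **Theorem 3.** *Under Assumption 1, for every $\kappa>1$,*
> $$L_{\rm one}(q)=\Theta(1+\kappa s^{3/2}).$$

For $\kappa\ge s^{-2}$, adaptivity therefore improves the condition number by a factor of order $s^{-1/2}$.

**Corollary 1.** *Let $0<\beta\le\lambda$, and let $n$ be sufficiently large in terms of $\lambda/\beta$. Consider achieving $\operatorname{cond}(K(H+\beta I))\le3$ with probability at least $2/3$ for each $0\preceq H\preceq\lambda I$. The least number of products is $n-\Theta(n(\beta/\lambda)^{1/2})$ for adaptive procedures, and $n-\Theta(n(\beta/\lambda)^{2/3})$ in one round.*

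## III. Examples

Each lower bound comes from a distribution of Hessians.

*Example 1 (Theorem 1).* For $n=2h$, let $H=\gamma I+(\lambda-\gamma)P$, where $P$ is a uniformly random orthogonal projection of rank $h$. Each product uncovers at most one direction in each eigenspace. The undiscovered directions remain interchangeable.

*Example 2 (Theorem 2).* For $r=2k$, let $\Gamma$ be a standard Gaussian $(n-k)\times n$ matrix, and set
$$W=\Gamma^T\Gamma,\qquad H=\gamma I+\frac{\lambda-\gamma}{9n}W .$$
A determinant identity shows that, however the products are chosen, some unit vector in $\ker W$ is likely to keep squared length at least $cs$ in the unexplored space.

*Example 3 (Theorem 3).* Let $r=100k$, $p=100r$, $\sigma=s^{3/2}$ and $\varepsilon=2/\kappa\le\sigma/4$, with $s$ small. Write $\lambda_1\le\cdots\le\lambda_n$ for the eigenvalues of $H$. Let $\mathcal A$ be the set of symmetric matrices with
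$$\lambda_1,\ldots,\lambda_k\in[\varepsilon,2\varepsilon],\qquad\lambda_{k+1},\ldots,\lambda_p\in[\sigma,2\sigma],\qquad\lambda_{p+1},\ldots,\lambda_n\in[\tfrac12,\tfrac32].$$
Draw $H$ from $\mathcal A$ with Lebesgue density proportional to
$$w(H)=\exp\left(-16n\|H-I\|_F^2\right)\prod_{i>p}\lambda_i^{-p}.\tag{5}$$

The top cluster leaves an uncertainty of order $\sqrt s$ in the unexplored block. The middle cluster makes $\|S\|$ of order $\sigma/s=\sqrt s$, so this uncertainty conceals rotations of $S$. The bottom cluster gives $S$ eigenvalues of order $\varepsilon/s$. The ratio of these two scales of $S$ is of order $\kappa s^{3/2}$.

## IV. Summary

In the worst case, an explicit pre-conditioner built from products cannot reliably improve the condition number before $\lfloor n/2\rfloor$ products have been made. This is about half the cost of one IPG iteration. Beyond that point, and under Assumption 1, we have determined the best improvement up to absolute constants, both for one round and for unrestricted adaptivity.

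The results do not cover polynomial pre-conditioners, which make new products whenever they are applied. They also do not exclude large savings on structured data. The trade-off for a fixed number of rounds greater than one remains open.

## Appendix

We use the following published facts. All Gaussian vectors and matrices are standard, and $g$ denotes a Gaussian vector.

- **(F1)** An $L$-Lipschitz function of $g$ has variance at most $L^2$, and exceeds its mean by $tL$ with probability at most $e^{-t^2/2}$. For a Gaussian $d\times r$ matrix with $d\ge r$, each of the bounds $\sigma_{\min}\ge\sqrt d-\sqrt r-t$ and $\sigma_{\max}\le\sqrt d+\sqrt r+t$ fails with probability at most $e^{-t^2/2}$ [14], [16].
- **(F2)** For $M\succeq0$ and a Gaussian $d\times r$ matrix $\Gamma$, the expected maximum and minimum of $\|M^{1/2}\Gamma u\|$ over unit vectors $u$ are within $\sqrt{r\|M\|}$ of $\mathbb E\|M^{1/2}g\|$ [12].
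- **(F3)** For a nonempty closed subset $Z$ of the unit sphere and a Gaussian $d\times\ell$ matrix $\Omega$, we have $\mathbb E\min_{z\in Z}\|\Omega^Tz\|\ge\sqrt\ell-1-\mathbb E\max_{z\in Z}g^Tz$ [13].
- **(F4)** A uniformly random rank-$k$ orthogonal projection on $\mathbb R^r$ lies within operator-norm distance $\rho$ of a fixed one with probability at most $(C\rho)^{k(r-k)}$. This is the volume form of the entropy bound in [15].

In the randomized lower bounds, we fix the procedure's random choices and bound its success probability over a random $H$. Averaging then gives a fixed hard $H$. Extra products can only help, so we may decrease $r$ and assume that exactly $q$ orthonormal vectors are sent.

### A. Proof of Lemma 1

Set $E=U-V(V^TGV)^{-1}V^TGU$. Then
$$U^TE=I,\qquad V^TGE=0,\qquad E^TGE=S.\tag{6}$$
In the basis $[V,E]$, the quadratic forms of $G$ and $K^{-1}$ are $\operatorname{diag}(V^TGV,S)$ and $\operatorname{diag}(V^TGV,\hat S)$. This proves (i).

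The number $\operatorname{cond}(KG)$ is the ratio of the maximum to the minimum of $x^TGx/x^TK^{-1}x$. Dividing this quotient for $G'$ by the one for $G$ proves (ii). ∎

### B. Proof of Lemma 2

Represent the subspace as the range of a Gaussian $d\times r$ matrix $\Gamma$. By the variance bound in (F1), $\mathbb E\|M^{1/2}g\|$ is within $\|M\|^{1/2}$ of $\sqrt{\operatorname{tr}M}$. Apply (F2), and (F1) with $t=2\sqrt r$, to both $M$ and $I$. With probability at least $1-4e^{-2r}$, all unit $u$ satisfy
$$\left|\|M^{1/2}\Gamma u\|-\sqrt{\operatorname{tr}M}\right|\le4\sqrt{r\|M\|},\qquad\left|\|\Gamma u\|-\sqrt d\right|\le4\sqrt r .$$
For $x=\Gamma u/\|\Gamma u\|$, the second bound shows that $\sqrt d\,\|M^{1/2}x\|$ is within $4\sqrt{r\|M\|}$ of $\|M^{1/2}\Gamma u\|$. This gives (4). ∎

### C. Proof of Lemma 3

Cauchy interlacing gives $\lambda_i(G)\le\lambda_i(V^TGV)\le\lambda_{i+r}(G)$. Summing reciprocals proves the first claim.

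Suppose $T=\operatorname{tr}G^{-1}\ge1600r/\mu$. The error in (4) is then at most $\frac15\sqrt{T/d}$. By (1), the eigenvalues of $S^{-1}$ lie in $[0.64\,T/d,\ 1.44\,T/d]$. Since $1\le T/\hat T\le1600/1599$, those of $(d/\hat T)S^{-1}$ lie in $[\frac12,\frac32]$. ∎

### D. Proof of Lemma 4

Let $M=f_\mu(S)$, so that $\frac12S^{-1}\preceq M\preceq\frac32S^{-1}$. The function $\sqrt{\ell\theta}=\|M^{1/2}\Omega\|_F$ is $\sqrt{\operatorname{tr}M}$-Lipschitz and has second moment $\ell\operatorname{tr}M$. By (F1) with $t=\sqrt\ell/5$,
$$\tfrac12\operatorname{tr}M\le\theta\le2\operatorname{tr}M$$
except with probability $2e^{-\ell/50}$. This gives the first bound.

Let $Z=\{z:\|z\|=1,\ z^TM^{-1}z\le\ell/(16\operatorname{tr}M)\}$. If $Z$ is nonempty, Cauchy–Schwarz gives $\mathbb E\max_{z\in Z}g^Tz\le\sqrt\ell/4$. By (F3) and (F1), $Z$ is disjoint from $\ker\Omega^T$ except with probability $e^{-\ell/8}$.

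A unit vector $x$ in the new unexplored space is orthogonal to $Y=M\Omega$. Thus $Mx/\|Mx\|$ lies in $\ker\Omega^T$, and hence outside $Z$. It follows that
$$\frac{\ell}{16\operatorname{tr}M}<\frac{x^TMx}{\|Mx\|^2}\le\frac1{x^TMx}.$$
Therefore $x^TS^{-1}x\le32\operatorname{tr}M/\ell\le64\theta/\ell$. By (1), $S_+^{-1}$ is the compression of $S^{-1}$ to the new unexplored space, which proves the second bound. ∎

### E. Proof of Proposition 1

By Lemma 1(i), the first claim follows from $\frac12S\preceq\hat S\preceq\frac32S$. The second then follows from Lemma 1(ii), because $\operatorname{cond}(G^{-1}H)\le1+\beta/\gamma$.

*Algorithm 1.* Except with probability $8e^{-2r}$, (4) holds for both $G^{-1}$ and $H$. If $\hat T\ge1600r/\beta$, apply Lemma 3 with $\mu=\beta$.

Otherwise $\operatorname{tr}G^{-1}\le1601r/\beta$. Then (4) gives $\|S^{-1}\|\le49^2s/\beta$, and so $S\succeq34\sqrt s\,I$. Put $\tau=\operatorname{tr}H/n$. By (4), $\|U^THU-\tau I\|\le16\sqrt s$. Also,
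$$|\tau-\hat\tau|=|\operatorname{tr}(U^THU)-r\hat\tau|/n\le s.$$
Hence $\|\hat S-S\|=\|\hat\tau I-U^THU\|\le17\sqrt s$, as required.

*Algorithm 2.* If $\beta>1$, then $\operatorname{cond}(G)\le2$. Assume $\beta\le1$. By (3), there are at most $n$ probes, and $d\ge n/2$ throughout them.

Call a probe *faulty* if the hypothesis of Lemma 4 holds but its conclusion fails. A fault occurs with probability at most $3ne^{-\ell/50}$. Without faults, the invariant $\mu I\preceq S\preceq2I$ is maintained. Indeed, further products never increase $\|S^{-1}\|$, and the level doubles only when Lemma 4 gives $\|S_+^{-1}\|\le1/(2\mu)$. In particular, $\mu$ never exceeds $2$.

Condition on the history at the start of level $j$. Imagine running all $100(j+1)^2-1$ possible probes at this level. Let $i_j\ge0$ be the least number of probes after which $\operatorname{tr}S^{-1}<1600r/\mu$, with $i_j=\infty$ if this never happens. As $N_j$ is independent of $i_j$,
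$$\Pr[N_j=i_j\text{ at some level reached}]\le\sum_{j\ge0}\frac1{100(j+1)^2}<0.02 .$$

Exclude this event and all faults. If $N_j>i_j$, then probe number $i_j+1$, if reached, returns $\theta<4800r/\mu\le\ell/(128\mu)$. So the algorithm moves to the next level.

It therefore enters Step 4 only with $N_j<i_j$, and then $\operatorname{tr}S^{-1}\ge1600r/\mu$. Apply Lemmas 2 and 3 with the current $S$ in place of $G$. By (1), its Schur complement on the final subspace equals that of $G$. The total failure probability is at most $0.02+3ne^{-\ell/50}+4e^{-2r}<0.1$. ∎

### F. Proof of Theorem 1

*(a)* Use Example 1. If $n$ is odd, append a known coordinate with eigenvalue $\gamma$ and work in the other $2h$ coordinates.

We strengthen the replies as follows. After $t$ products, the server knows $t$ directions in $\operatorname{ran}P$ and $t$ in $\ker P$, whose span $\mathcal W_t$ contains all vectors sent. Replace the next vector by its component $v$ in $\mathcal W_t^\perp$. If that component vanishes, use any nonzero $v\in\mathcal W_t^\perp$ determined by the past. Disclose $Pv$ and $(I-P)v$.

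Given the disclosures, $P$ is a uniformly random projection of rank $h-t$ on $\mathcal W_t^\perp$. This follows by induction. The two new vectors are almost surely nonzero, and the conditional law is invariant under every orthogonal map that fixes them and $\mathcal W_t$ pointwise.

Put $j=h-q$. Generate the remaining projection by choosing a uniformly random orthonormal basis of $\mathcal W_q^\perp$, and then a uniformly random $j$-subset of its $2j$ vectors. The matrix $K$ is independent of these choices. Two different subsets give matrices $H,H'$ for which $H^{-1}H'$ has both $\kappa$ and $1/\kappa$ as eigenvalues. By Lemma 1(ii), at most one subset has $\operatorname{cond}(KH)<\kappa$.

*(b)* Leave a uniformly random $r$-dimensional subspace unexplored. Output (2) with $G=H$ and $\hat S=\omega I$, where $\omega=(\gamma+\lambda)/2$. By Lemma 1(i), $\operatorname{cond}(KH)$ is the ratio of the extreme elements of $\{\omega\}\cup\operatorname{spec}S$. This set lies in $[\gamma,\lambda]$.

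There are $\lceil n/2\rceil$ eigenvalues of $H$ that are all at most $\omega$, or all at least $\omega$. Let $Q$ project onto the span of the corresponding eigenvectors, and put $\alpha=\lambda_{\min}(U^TQU)$. In the first case,
$$S\preceq U^THU\preceq\big((1-\alpha)\lambda+\alpha\omega\big)I.$$
In the second,
$$S^{-1}=U^TH^{-1}U\preceq\big((1-\alpha)/\gamma+\alpha/\omega\big)I.$$
Both cases give $\operatorname{cond}(KH)\le\kappa-\alpha(\kappa-1)/2$.

If $r\le\lceil n/2\rceil$, the range of $U$ almost surely meets $\ker Q$ only at zero, so $\alpha>0$. If $r\le(\frac12-\eta)n$, represent it as the range of a Gaussian matrix $\Gamma$, and use (F1) with $t=\eta\sqrt n/5$. With the stated probability, all unit $u$ satisfy $\|Q\Gamma u\|\ge\eta\sqrt n/2$ and $\|\Gamma u\|\le2\sqrt n$. Hence $\alpha\ge\eta^2/16$.

*(c)* If $q\le n-2$, reply $\gamma v$ to each vector $v$. On a plane orthogonal to all vectors sent, $H$ can still be $\operatorname{diag}(\gamma,\lambda)$ or $\operatorname{diag}(\lambda,\gamma)$. By Lemma 1(ii), one choice has $\operatorname{cond}(KH)\ge\kappa$.

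If $q=n-1$, then $S$ is a scalar in $[\gamma,\lambda]$. Taking $\hat S=\omega$ gives $\operatorname{cond}(KH)=\max(S/\omega,\omega/S)<\kappa$. ∎

### G. Proof of Theorem 2

Proposition 1 gives the upper bound. For the lower bound, round $r$ down to $2k$ and use Example 2, with $N=n-k$. By (F1), $H\in\mathcal H$ with probability at least $0.99$. On replies inconsistent with $\mathcal H$, let the procedure continue arbitrarily. Products with $H$ and with $W$ are equivalent. In this proof, $S$ is the Schur complement of $W$, defined by the first expression in (1).

*Step 1: The unexplored block.* We follow [4]. Rotate the first vector to $e_1$, and write $\Gamma=[a,\Gamma_1]$. The reply is $(\|a\|^2,\Gamma_1^Ta)$, and the Schur complement is
$$\Gamma_1^T\left(I-aa^T/\|a\|^2\right)\Gamma_1.$$
This is independent of the reply, and is the Gram matrix of a Gaussian $(N-1)\times(n-1)$ matrix. Given the past, each later product is equivalent to a product with the current Schur complement.

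By induction, the final $S$ is independent of the transcript and is the Gram matrix of a Gaussian $k\times2k$ matrix. Also, $\det(V^TWV)$ is the product of the successive pivots, which are independent $\chi_j^2$ variables for $j=k+1,\ldots,N$.

*Step 2: The kernel.* Let $X$ be an orthonormal basis of $\ker W$, and let $\operatorname{pdet}$ denote the product of the nonzero eigenvalues. Compare coefficients of $t^k$ in $\det(W+tUU^T)=\det(V^TWV)\det(S+tI)$. This gives
$$\operatorname{pdet}(W)\det(X^TUU^TX)=\det(V^TWV)\operatorname{pdet}(S).$$

By Gram–Schmidt on the rows, $\operatorname{pdet}W$ is a product of independent $\chi_j^2$ variables for $j=k+1,\ldots,n$. The same holds for $\operatorname{pdet}S$ with $j=k+1,\ldots,2k$. We have $\mathbb E\chi_j^2=j$ and $\mathbb E(1/\chi_j^2)=1/(j-2)$. Apply Markov's inequality to $\operatorname{pdet}W$ and to the reciprocal of the right-hand side. With probability at least $0.98$,
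$$\det(X^TUU^TX)\ge10^{-4}\left(\prod_{j=k+1}^N\frac{j-2}{j}\right)\frac{\prod_{j=k+1}^{2k}(j-2)}{\prod_{j=N+1}^nj}\ge\frac{10^{-4}}{n^2}\left(\frac{k-1}{n}\right)^k .$$
Take $k$-th roots and use Assumption 1. There is then a unit $x\in\ker W$ with $\|U^Tx\|^2\ge cs$.

*Step 3: Two indistinguishable Hessians.* Replace $S$ by an independent copy $S'$, obtaining $W'$ and $H'$. Given the transcript, $H$ and $H'$ are independent and identically distributed, and they yield the same $K$.

Put $u=U^Tx$. Since $0=x^TWx\ge u^TSu$, we have $x^TW'x=u^TS'u$. Given $W$, this has the law $\|u\|^2\chi_k^2$, and $\chi_k^2\ge k/2$ with probability at least $0.99$. Thus, with probability at least $0.97$,
$$\frac{x^TH'x}{x^THx}\ge L:=1+c(\kappa-1)s^2 .$$

The same argument applies with $H$ and $H'$ exchanged. So $\operatorname{cond}(H^{-1}H')\ge L^2$ with probability at least $0.94$. By conditional independence, Jensen's inequality and Lemma 1(ii),
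$$\Pr[\operatorname{cond}(KH)<L]^2\le\Pr[\operatorname{cond}(KH)<L,\ \operatorname{cond}(KH')<L]\le0.06 .$$
A guarantee below $L$ would make the probability on the left at least $0.99\cdot\frac23$, a contradiction. Finally, $L\ge c(1+\kappa s^2)$. ∎

### H. Proof of Theorem 3

Proposition 1 gives the upper bound. For the lower bound, round $r$ down to $100k$. We may assume that $s\le s_0$ for a small absolute constant $s_0$, since otherwise Theorem 2 suffices. We may also assume $\kappa s^{3/2}\ge10^5$, since every condition number is at least $1$.

Scale the class to $[\gamma,\lambda]=[\varepsilon,2]$ and use Example 3. The matrices $U,V$ are now fixed. For $H\succ0$ with Schur complement $S$, and an orthogonal $r\times r$ matrix $O$, define
$$H^O=H+U\Delta U^T,\qquad\Delta=OSO^T-S .$$
This matrix is positive definite, has Schur complement $OSO^T$, and gives the same replies as $H$. The map $H\mapsto H^O$ preserves Lebesgue measure, as is seen in the coordinates $(V^THV,\,U^THV,\,S)$. Its inverse is $H\mapsto H^{O^T}$.

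*Step 1: The spectrum of $S$.* Let $P_0$ and $P$ project onto the first $k$ and the first $p$ eigenvectors of $H$, and put $\tau=\operatorname{tr}H/n$. Call $H\in\mathcal A$ *typical* if
$$\|U^THU-\tau I\|\le24\sqrt s,\qquad2\sqrt s\le\|Px\|\le18\sqrt s,\qquad\|U^Tz\|\ge\sqrt s/5\tag{7}$$
for all unit $x\in\operatorname{ran}U$ and all unit $z\in\operatorname{ran}P_0$.

The law of $H$ is orthogonally invariant, so we may apply Lemma 2 given its eigenvalues. Use $M=H$ and $M=P$ on $\operatorname{ran}U$, and $M=UU^T$ on $\operatorname{ran}P_0$. It follows that $H$ is typical with probability at least $1-12e^{-2k}\ge0.9$.

For typical $H$, combine $S^{-1}=U^TH^{-1}U$ with the inequalities
$$H^{-1}\succeq\frac P{2\sigma},\qquad H^{-1}\succeq\frac{P_0}{2\varepsilon},\qquad H^{-1}\preceq\frac{P_0}\varepsilon+\frac P\sigma+2I .$$
By (7) and the min-max principle, they give, respectively,
$$\|S\|\le\frac{\sqrt s}2,\qquad\lambda_k(S)\le a_0:=\frac{50\varepsilon}s,\qquad\lambda_{k+1}(S)\ge a_1:=\frac{\sqrt s}{326}.\tag{8}$$
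For the last bound, restrict to $\ker(P_0U)$, which has dimension at least $r-k$. Note that $a_1/a_0=\kappa s^{3/2}/32600>1$.

*Step 2: Rotations stay in a slightly larger set.* Let $D=10^5$ and
$$\mathcal A'=\{H\succ0:\ \lambda_k\le D\varepsilon,\ \lambda_p\le D\sigma,\ \lambda_{p+1}\ge\tfrac14\}.$$
We claim that $H^O\in\mathcal A'$ for every typical $H$ and every $O$.

Since $\|\Delta\|\le\sqrt s/2$, we have $\lambda_{p+1}(H^O)\ge\frac14$. For unit $z\in\operatorname{ran}P$,
$$z^TH^Oz\le2\sigma+324s\cdot\sqrt s/2=164\sigma,$$
which bounds $\lambda_p(H^O)$.

For $\lambda_k$, take $E$ from (6) with $G=H$, and let $y=Eu$ for a unit $u$. Then $y^THy=u^TSu\le\sqrt s/2$, so $\|(I-P)y\|^2\le\sqrt s\le\frac14$. Consequently,
$$1=\|U^Ty\|\le18\sqrt s\,\|y\|+\tfrac12,$$
and $\|Eu\|^2\ge1/(1296s)$. Since $E^TH^OE=OSO^T$, the min-max principle gives $\lambda_k(H^O)\le1296s\,a_0\le D\varepsilon$.

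*Step 3: Rotations change the weight by at most $e^{O(r^2)}$.* Let $H$ be typical. Since $\operatorname{tr}\Delta=0$,
$$\|H^O-I\|_F^2-\|H-I\|_F^2=2\operatorname{tr}\big((U^THU-\tau I)\Delta\big)+\|\Delta\|_F^2\le25rs .$$
The Lidskii–Mirsky inequality [17] bounds $\sum_i|\lambda_i(H^O)-\lambda_i(H)|$ by the trace norm of $\Delta$, which is at most $r/2$. All eigenvalues in the product in (5) are at least $\frac14$. The logarithm of that product therefore changes by at most $2pr=200r^2$. As $ns=r$,
$$w(H)\le e^{600r^2}w(H^O).\tag{9}$$

*Step 4: The larger set has comparable mass.* Let $Z=\int_{\mathcal A}w$ and $Z'=\int_{\mathcal A'}w$. We show that
$$Z'\le e^{Cr^2}Z.\tag{10}$$

By Weyl's integration formula [16], Lebesgue measure induces a density on ordered eigenvalues proportional to their Vandermonde product $\operatorname{Van}=\prod_{i<j}|\lambda_i-\lambda_j|$. Write $y$ for the first $p$ eigenvalues and $z$ for the others. Up to a common constant, both integrands equal
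$$\operatorname{Van}(y)\cdot\operatorname{Van}(z)\,e^{-16n\sum_i(z_i-1)^2}\cdot R,\qquad R=e^{16n\sum_j(2y_j-y_j^2)}\prod_{i,j}\left(1-\frac{y_j}{z_i}\right).$$
On both sets, $0<y_j\le D\sigma\le\frac18$ and $z_i\ge\frac14$. Hence $|\log R|\le Cnp\sigma\le Cr^2$. After dropping $R$, the integrals factor into a $y$-part and a $z$-part.

The $z$-integrand is proportional to the eigenvalue density of $I+X$. Here $X$ is a Gaussian orthogonal ensemble matrix of size $n-p$ with off-diagonal variance $1/(64n)$. Its norm is at most $\frac14+o(1)$ with probability tending to one [16]. Assumption 1 makes $n$ large, so the constraint $z_i\in[\frac12,\frac32]$ retains at least half of the whole $z$-integral.

The $y$-region of $\mathcal A'$ is contained in
$$\{0\le y_1\le\cdots\le y_k\le D\varepsilon\}\times\{0\le y_{k+1}\le\cdots\le y_p\le D\sigma\}.$$
Apply $y_j\mapsto\varepsilon+y_j/D$ to the first group and $y_j\mapsto\sigma+y_j/D$ to the second. This maps the displayed set onto the $y$-region of $\mathcal A$, with Jacobian $D^{-p}$. Differences within a group shrink by the factor $D$. Differences between the groups are at most $D\sigma$ before the map and at least $\sigma/2$ after it. The ratio of the $y$-integrals is therefore at most $(2D)^{p^2}$. This proves (10).

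*Step 5: One $K$ serves few rotations.* Fix $\Lambda>1$. Let $\mathcal B$ be the set of $H\succ0$ such that $\lambda_k(S)\le a_0$, $\lambda_{k+1}(S)\ge a_1$, and the procedure achieves
$$\operatorname{cond}(KH)\le\frac{a_1}{\Lambda a_0}.\tag{11}$$

Suppose $H^{O_1},H^{O_2}\in\mathcal B$. They yield the same $K$. Let $S_1,S_2$ be their Schur complements, and let $\Pi_i$ project onto the first $k$ eigenvectors of $S_i$. As the projections have equal rank, some unit $u\in\operatorname{ran}\Pi_1$ has $\|(I-\Pi_2)u\|=\|\Pi_1-\Pi_2\|$. For this $u$,
$$\frac{u^TS_2u}{u^TS_1u}\ge\frac{a_1}{a_0}\|\Pi_1-\Pi_2\|^2 .$$
The same argument applies with the indices exchanged. By both parts of Lemma 1,
$$\left(\frac{a_1}{a_0}\right)^2\|\Pi_1-\Pi_2\|^4\le\operatorname{cond}\left((H^{O_1})^{-1}H^{O_2}\right)\le\left(\frac{a_1}{\Lambda a_0}\right)^2 .$$
Thus $\|\Pi_1-\Pi_2\|\le\Lambda^{-1/2}$. By (F4), for every $H\succ0$ and uniformly random $O$,
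$$\Pr_O[H^O\in\mathcal B]\le(C/\sqrt\Lambda)^{k(r-k)}.\tag{12}$$

*Step 6: Conclusion.* Use Step 2 and (9), average over $O$, and change variables. Then apply (10) and (12):
$$\Pr[H\text{ is typical and }H\in\mathcal B]\le\frac{e^{600r^2}}Z\int_{\mathcal A'}w(H)\Pr_O\left[H^{O^T}\in\mathcal B\right]dH\le e^{Cr^2}(C/\sqrt\Lambda)^{k(r-k)} .$$
Since $k(r-k)=0.0099\,r^2$, a sufficiently large absolute constant $\Lambda$ makes this at most $0.1$. By (8), every typical $H$ that satisfies (11) lies in $\mathcal B$. Hence (11) holds with probability at most $0.2$, and
$$L_{\rm one}(q)\ge\frac{\kappa s^{3/2}}{32600\,\Lambda}.$$
Together with $L_{\rm one}(q)\ge1$, this proves the theorem. ∎

### I. Proof of Corollary 1

Let $\nu=2$ in the adaptive case and $\nu=3/2$ in the one-round case. For a small absolute $c$ and large $n$, the value $r=\lfloor cn(\beta/\lambda)^{1/\nu}\rfloor$ satisfies Assumption 1. Proposition 1 shows that this saving is achievable.

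Conversely, let $r^*$ be the largest achievable saving. Then $r=\min(r^*,\lfloor n/2\rfloor)\ge r^*/3$ is achievable and satisfies Assumption 1. The matrices $H+\beta I$ form the class with spectral bounds $\beta$ and $\lambda+\beta$. Theorem 2 or 3 gives $c(\lambda/\beta)(r/n)^\nu\le3$, and so $r^*\le Cn(\beta/\lambda)^{1/\nu}$. ∎
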